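# Sparse Inversion of Learned Generative Models: Edge Reversal Is Universal and, Given One-Way Functions, Order Preservation Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference network may draw the latent variables in the generative order or in the opposite one, and it may or may not be faithful to the generative graph. We study how these choices affect the attainable evidence lower bound (ELBO) when the inverse is sparse, the generative model is learned too, and all factors are polynomial-size circuits over binary variables.

We show that a) plain edge reversal, with two parents per node, matches the ELBO of every such model to any inverse-polynomial accuracy, and b) if one-way functions exist, sparse order-preserving inverses cannot. Under that assumption there are $N$-bit data on which edge reversal attains a negative ELBO of $N^{o(1)}$ bits, while every order-preserving inverse whose factors each read at most a fixed number $d$ of observations needs $(1-o(1))N/d$. The case $d=1$ contains finite-precision diffusion models with coordinatewise noise and adaptive-order autoregressive models. On these data their bounds are asymptotically no better than that of the uniform distribution. The same holds for faithful inverses with logarithmically many latent parents per node.

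## 1 Introduction

A variational auto-encoder (VAE) trains a generative model $p(\mathbf z,\mathbf x)$ together with an inference network $q(\mathbf z\mid\mathbf x)$ (Kingma & Welling, 2014). Each is a Bayesian network (BN), and their graphs are chosen before training starts. One would like to know which choices limit what can be learned.

Webb et al. (2018) treat this as a problem of graph inversion. They ask for an inverse that is *faithful*, asserting no independence that the generative graph lacks, and that has no superfluous edges. Their algorithm, NaMI, has two modes. Forward-NaMI reverses the generative order, reverse-NaMI preserves it, and they suggest trying both. They also argue against the heuristic of simply reversing every edge, familiar from the Helmholtz machine (Dayan et al., 1995). Van Oostrum et al. (2022) give further conditions for faithfulness.

Faithfulness ensures that the inverse can represent the posterior of every model on a given graph. A learner needs only one model that fits the data and has a good inference network. The relevant question is therefore which sparse inverses allow a good ELBO when the generative model is free to adapt, within a polynomial budget.

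We find that the direction of the inverse is decisive. Edge reversal loses essentially nothing on any data. If one-way functions exist, a single family of $N$-bit distributions separates it from the alternatives:

| Inverse, at polynomial size | Best negative ELBO |
|---|---|
| Edge reversal, two parents per node | $N^{o(1)}$ |
| Order-preserving, a fixed number $d$ of observed parents per latent | at least $(1-o(1))N/d$ |
| Faithful, $O(\log N)$ latent parents per latent | $(1-o(1))N$ |

The closest earlier lower bounds fix either the generative model or the way the data are revealed. Pareek & Risteski (2021) use one-way permutations to build a generator with no small encoder, which leaves open fitting the same data with another generator. Lin et al. (2021) and Arnon et al. (2026) prove limitations of sequential generation. Mazor et al. (2026) use one-way functions to separate efficient compression from left-to-right prediction. Ghio et al. (2024) and Montanari & Vu (2025) study obstacles to particular denoising processes that arise from conjectured statistical–computational gaps. Our lower bound holds simultaneously for all efficient generative models and all efficient local, order-preserving inference procedures, including learned and adaptive ones.

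Our contributions are:

i) a polynomial-size simulation of every inverse by two-parent edge reversal (Theorem 1), and

ii) a lower bound, from one-way functions, on how far a sparse inverse must depart from the generative order (Theorem 2), with a version for all sparsity levels in the random oracle model (Theorem 3).

## 2 Method

Proofs are in Appendix A. Logarithms are to base two.

### 2.1 General idea

An observation $\mathbf x$ consists of $n$ *symbols* of $b$ bits each, where $b$ is fixed, and we put $N=bn$. Latent variables are bits. A finite-precision real is a group of bits drawn one after another.

**Definition 1.** A *pair* consists of a BN $p(\mathbf z,\mathbf x)$ on a graph $\mathcal G$, in which latents have only latent parents, and a conditional BN $q(\mathbf z\mid\mathbf x)$ on a graph $\mathcal H$, with a specified sampling order. Each factor is a Boolean circuit that outputs the probability of a one as a binary fraction. The *size* is the total number of variables, gates, wires and output digits. The *loss* is the negative ELBO,

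$$L(\mathbf x)=\mathbb E_{q(\mathbf z\mid \mathbf x)}\log\frac{q(\mathbf z\mid\mathbf x)}{p(\mathbf z,\mathbf x)}\ \ge\ -\log p(\mathbf x).$$

For a data distribution $P$, write $L(P)=\mathbb E_P L(\mathbf x)$.

Finite-precision neural networks are circuits of polynomially related size. The uniform model has loss $N$.

**Definition 2.** A latent is *premature* if $q$ draws it before one of its parents in $\mathcal G$. We write $r$ for the number of premature latents. The pair is *order-preserving* if $r=0$.

**Definition 3.** A pair is *$d$-local* if each factor of $q$ reads at most $d$ symbols of $\mathbf x$. The factor may read all earlier latents, and may use a circuit on those latents to choose which symbols to read.

Every inverse of in-degree at most $d$ is $d$-local. Locality places no restriction on the generative factors.

### 2.2 Obtaining a universal sparse inverse

Call a pair a *mirror pair* if $\mathcal H$ is $\mathcal G$ with every edge reversed and each bit has at most two parents in each graph. Its factors are tables with at most four rows.

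**Theorem 1.** *For every pair of size $s$ and every $\varepsilon\in(0,1]$, there is a mirror pair of size $\mathrm{poly}(s,1/\varepsilon)$ whose loss satisfies $L'(\mathbf x)\le L(\mathbf x)+\varepsilon$ for all $\mathbf x$. Its latents include $\mathbf z$, and its marginals $p'(\mathbf z,\mathbf x)$ and $q'(\mathbf z\mid\mathbf x)$ are pointwise within a factor $2^{\varepsilon}$ of the original ones.*

The construction is a stochastic form of Bennett's (1973) reversible computation. Nielsen et al. (2020) take a related view of VAEs as compositions of invertible and stochastic layers.

We write a program that creates and deletes bits. Each instruction carries a conditional table with at most two arguments. In a forward run, a creation draws its bit from the table and a deletion discards its bit. In a backward run these roles are exchanged. Algorithm 1 implements one factor whose values lie in a small set $\Gamma$.

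> **Algorithm 1: Drawing one bit**
>
> 1. Create, one at a time, the gates of a fan-in-two circuit that computes for each $\gamma\in\Gamma$ the indicator $e_\gamma$ that the factor's value is $\gamma$.
> 2. Create $v=0$.
> 3. For each $\gamma\in\Gamma$:
>    - Create $v'$ with the table "Bernoulli$(\gamma)$ if $e_\gamma=1$, otherwise $v$".
>    - Delete $v$ with the table "$0$ if $e_\gamma=1$, otherwise $v'$", and rename $v'$ as $v$.
> 4. Delete the gates of line 1 in reverse order, each with its defining table. Keep $v$.

### 2.3 Obtaining data that defeat order-preserving inverses

By a *one-way function* we mean a function computable by polynomial-size circuits that polynomial-size circuits invert with only negligible probability. Our main result is the following.

**Theorem 2.** *Suppose one-way functions exist. There are distributions $P_n$ on $n$ symbols, samplable by polynomial-size circuits, such that:*

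*(a) some polynomial-size mirror pairs have $L(P_n)\le n^{o(1)}$;*

*(b) for every fixed $d\ge1$, every sequence of polynomial-size $d$-local pairs satisfies*

$$L(P_n)+r\ \ge\ (1-o(1))\,\frac Nd .$$

The data hide the seed of a pseudorandom generator among its own outputs. We divide $\mathbf x$ into blocks and give each block a *tag*, computed by a public hash function. The tag says whether the block is *marked*, which is rare, and also contains a *share* of the seed.

> **Algorithm 2: Sampling the data**
>
> 1. Draw all blocks uniformly.
> 2. Let $w$ be the XOR of the shares of the marked blocks.
> 3. Replace each unmarked block by a new unmarked block, drawn using pseudorandom bits with seed $w$.

The marked blocks form a short description of $\mathbf x$, which gives (a). A local inverse, however, learns almost nothing about a tag until it has transferred almost the whole block into its latents. If it preserves the order, it pays for each transfer under a prior that does not yet know the seed. It must therefore pay for almost all blocks before it has found every share. The factor $d$ arises because one latent can carry information about $d$ blocks.

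For $d=1$ the trade-off in (b) is tight for every $r\le N$. Let $q$ copy all $N$ bits into latents and then compute the short description from the copies. Let $p$ draw the description and $N-r$ of the copies from fair bits, and compute everything else from the description. The loss is at most $N-r+n^{o(1)}$.

The assumption is also necessary, by known results. A samplable source on which all efficient autoregressive models exceed the entropy by a bit has a gap between its conditional pseudoentropy and its entropy (Vadhan & Zheng, 2012). Such a gap yields a one-way function (Håstad et al., 1999).

With ideal hash functions we can treat all $d$, using a seeded form of the all-or-nothing transform (Rivest, 1997; Boyko, 1999).

**Theorem 3.** *Let $k=\lceil n^{\alpha}\rceil$ for a fixed $\alpha\in(0,1)$. Let $F:\{0,1\}^k\to\{0,1\}^{N-k}$ and $F':\{0,1\}^{N-k}\to\{0,1\}^k$ be independent uniformly random functions, available to all circuits as gates. Let $P$ be the law of $(F(w),\,w\oplus F'(F(w)))$ for uniform $w$. Some polynomial-size pair has $L(P)=k$. With probability $1-o(1)$, for all $d\le n$, every $d$-local pair of size at most $2^{k/5}$ has*

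$$L(P)+r\ \ge\ N-bd-2k-2 .$$

For $r=0$ this is tight to within $3k+2$ bits: copy $n-d$ symbols into latents, and compute $w$ from the copies and the remaining $d$ symbols.

## 3 Applications

We now apply Theorem 2 to three model classes. Throughout, we assume one-way functions and polynomial size.

### 3.1 Diffusion models

The ELBO of a diffusion model can be written using the factorization $q(\mathbf z_T\mid\mathbf x)\prod_t q(\mathbf z_{t-1}\mid\mathbf z_t,\mathbf x)$ (Ho et al., 2020; Austin et al., 2021). This follows the generative order. If the noise acts independently on the symbols, each latent coordinate reads one symbol.

A finite-precision model whose conditionals are computed as in Definition 1 is therefore 1-local with $r=0$. Its loss on $P_n$ is at least $(1-o(1))b$ bits per dimension, whatever the noise distribution, schedule or denoiser. A mirror pair attains $o(1)$ bits per dimension. The argument does not cover latent diffusion with a dense encoder, or noise that mixes many symbols.

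### 3.2 Adaptive-order autoregressive models

Suppose a model chooses its next position from the values revealed so far, possibly at random, and then predicts the symbol there. Introduce latents for the position, drawn identically by $p$ and $q$, and for a copy of the symbol. The resulting pair is 1-local with $r=0$, and its loss is the model's expected cumulative log-loss. On $P_n$ this is at least $(1-o(1))N$.

### 3.3 Sparse faithful inverses

Standard variable elimination shows that latents add little when they admit a sparse faithful inverse.

**Proposition 4.** *Suppose a pair has size $s$, its inverse is faithful, and each latent has at most $c$ latent parents in $\mathcal H$. Then some pair with no latents and size $2^c\,\mathrm{poly}(s)$ has loss at most $L(\mathbf x)+1$ for all $\mathbf x$.*

A pair without latents is 1-local with $r=0$. So if $c=O(\log n)$, the original pair has loss at least $(1-o(1))N$ on $P_n$. This holds for any sampling order and any number of observed parents.

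## 4 Discussion

For learned models, the two orderings of Webb et al. differ greatly in power. An order-reversing inverse needs only two parents per node, because the generative model can be rebuilt to suit it. Given one-way functions, no polynomial-size rebuilding does the same for an order-preserving inverse of bounded in-degree, or for a faithful one.

These results concern the attainable ELBO. They do not bound sample quality, and they do not show that gradient descent finds the pairs of Theorem 1. The separating data are artificial. We also do not know whether one-way functions suffice to remove the factor $1/d$ when $d\ge2$, as Theorem 3 does with a random oracle.

## References

- Arnon, G., Bogdanov, A., Lou, P., Malavolta, G., Rosen, A., and Taschin, L. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.
- Austin, J., et al. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.
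- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- Boyko, V. On the security properties of OAEP as an all-or-nothing transform. *CRYPTO*, 1999.
- Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- Dayan, P., Hinton, G., Neal, R., and Zemel, R. The Helmholtz machine. *Neural Computation*, 1995.
- Ghio, D., Dandi, Y., Krzakala, F., and Zdeborová, L. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
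- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Impagliazzo, R. and Kabanets, V. Constructive proofs of concentration bounds. *RANDOM*, 2010.
- Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.
- Kumar, A., Meka, R., and Sahai, A. Leakage-resilient secret sharing against colluding parties. *FOCS*, 2019.
- Lauritzen, S., Dawid, A. P., Larsen, B., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 1990.
- Lin, C.-C., Jaech, A., Li, X., Gormley, M., and Eisner, J. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- Mazor, N., Morgan, A., and Pass, R. Language modeling is monotone compression. arXiv:2610.11031, 2026.
- Montanari, A. and Vu, V. Computational bottlenecks for denoising diffusions. Preprint, 2025.
- Nielsen, D., et al. SurVAE flows: Surjections to bridge the gap between VAEs and flows. *NeurIPS*, 2020.
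- Pareek, D. and Risteski, A. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652, 2021.
- Rivest, R. All-or-nothing encryption and the package transform. *FSE*, 1997.
- Trevisan, L. and Vadhan, S. Extracting randomness from samplable distributions. *FOCS*, 2000.
- Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.
- Vadhan, S. and Zheng, C. J. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.
- van Oostrum, J., van Hintum, P., and Ay, N. Inversion of Bayesian networks. arXiv:2212.10649, 2022.
- Webb, S., Goliński, A., Zinkov, R., Siddharth, N., Rainforth, T., Teh, Y. W., and Wood, F. Faithful inversion of generative models for effective amortized inference. *NeurIPS*, 2018. arXiv:1712.00287.

## A Theory

### A.1 Proof of Theorem 1

**Rounding.** In each factor, truncate the smaller of the two probabilities to $g$ significant binary digits, and adjust the other to match. Both change by a factor within $1\pm2^{1-g}$. The possible values now form a set $\Gamma$ of size $O(s2^g)$.

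Put $\delta=\varepsilon/(4s)$. With a suitable $2^g=O(s^2/\varepsilon)$, the rounded distributions $\tilde p,\tilde q$ are pointwise within a factor $2^\delta$ of $p,q$. If $L(\mathbf x)<\infty$, then $|\log(q/p)|\le s$ on the support of $q$, since nonzero probabilities are at least $2^{-s}$. Hence the rounded loss is at most

$$L(\mathbf x)+(2^\delta-1)s+2\delta\le L(\mathbf x)+\varepsilon.$$

**The program.** Exactly one $e_\gamma$ equals one. So Algorithm 1, run forward, draws a bit from the rounded factor, and every deleted bit has the value that its deletion table prescribes. Run backward, the algorithm is deterministic and recovers the same intermediate values from the parents and the output bit.

Start with no bits. Apply Algorithm 1 to each factor of $\tilde p$ in topological order. Then, for each factor of $\tilde q$ from last sampled to first, append the reverse of Algorithm 1, with creations and deletions exchanged. Only $\mathbf x$ remains at the end.

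A forward run draws $(\mathbf z,\mathbf x)\sim\tilde p$ and then proceeds deterministically. A backward run from $\mathbf x$ draws $\mathbf z\sim\tilde q(\cdot\mid\mathbf x)$ and then proceeds deterministically. In both directions the trajectory is the same function of $(\mathbf z,\mathbf x)$. Its two probabilities are $\tilde p(\mathbf z,\mathbf x)$ and $\tilde q(\mathbf z\mid\mathbf x)$.

**The graph.** After each instruction, place a layer holding a copy of every existing bit. The last layer is observed. Join each surviving bit to its copy in the next layer. For a creation, add edges from the arguments in the old layer to the new bit. For a deletion, add edges from the deleted bit to the arguments in the new layer.

All in-degrees and out-degrees are at most two. The forward run factorizes over this graph and the backward run over its reversal, with some factors ignoring a parent. This is a mirror pair of size $\mathrm{poly}(s,1/\varepsilon)$ whose loss is the rounded loss. ∎

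### A.2 The loss as a running cost

Replace the generative factor of every premature latent by a fair coin. The new joint probability is at least $2^{-r}p(\mathbf z,\mathbf x)$, so the loss increases by at most $r$. It therefore suffices to prove the lower bounds for $r=0$.

We view an order-preserving pair as a *run* of $I$ steps with outcomes $y_1,\dots,y_I$. The latents come first, in the order used by $q$. The observed bits follow in a generative order.

Step $i$ has a generative distribution $p_i(\cdot\mid y_{<i})$ and an inference distribution $q_i(\cdot\mid y_{<i},\mathbf x)$. For an observed bit, $q_i$ is the point mass at its true value. For $d\ge1$, each $q_i$ reads a set of at most $d$ symbols, determined by $y_{<i}$. Unless stated otherwise, runs use the $q_i$. Put

$$\lambda_i=\log\frac{q_i(y_i)}{p_i(y_i)},\qquad \kappa_i=\mathbb E[\lambda_i\mid \mathbf x,y_{<i}]=\mathrm{KL}(q_i\|p_i)\ge0 .$$

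Then $L(P)=\mathbb E\sum_i\kappa_i$.

### A.3 Proof of Theorem 2

We prove the following statement, in which the exponent $C$ does not depend on $a$.

**Claim.** *For each integer $a\ge5$ and all sufficiently large $n$, there is a distribution $P_{n,a}$ with two properties. It has a sampler of size at most $n^C$, and a mirror pair of size at most $n^C$ and loss at most $n^{2/a}$. Every $d$-local pair with $1\le d\le a$ and size at most $n^a$ has $L(P_{n,a})+r\ge(1-4/a)N/d$.*

The theorem follows by taking $P_n=P_{n,a(n)}$, with $a(n)\to\infty$ slowly enough that the Claim applies.

Fix $a$. All asymptotics below are as $n\to\infty$. Set

$$\eta=1/a,\quad m=\lfloor n^{1/(2a)}\rfloor,\quad M=bm,\quad J=\lfloor n/m\rfloor,$$

$$k=\lfloor\sqrt m\rfloor,\quad \ell=\lfloor\log(J/m)\rfloor,\quad t=\ell+k,\quad \beta=2^{-\ell}.$$

There are $J$ blocks $X_1,\dots,X_J$, each of $m$ symbols, or $M$ bits. Leftover symbols are set to zero. Note that $m\le\beta J\le2m$ and $JM=(1-o(1))N$.

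#### The tags

A *cut* is a set of blocks of the form $\{X:f(X)>c\}$, where $c$ is real and $f$ is a sum of terms that each depend on at most $a$ symbols. Allowing terms to take the value $-\infty$ gives no new cuts, because the domain is finite. For the same reason, the complement of a cut is a cut. A set is *simple* if it is an intersection of at most $J+3$ cuts.

Write a block as $(u,u')$ with $u'\in\{0,1\}^t$, and define $\mathrm{tag}(u,u')=h(u)\oplus u'$. The tag of a uniform block is exactly uniform. We choose $h$ by the limited-independence method of Trevisan & Vadhan (2000).

**Lemma 5.** *There are $R=O(n^2)$ and a function $h$ of circuit size $n^{O(1)}$, with exponent independent of $a$, such that for every simple set $A$ and every tag $\tau$,*

$$\Big|\,|A\cap\mathrm{tag}^{-1}(\tau)|-2^{-t}|A|\,\Big|\le2\sqrt{R|A|}.$$

*Proof.* Each $f$ is a linear combination of $D=(2^bm)^a\le n$ fixed indicator functions. Affine threshold functions divide $2^M$ points of $\mathbb R^D$ in at most $2\sum_{i\le D}\binom{2^M-1}{i}\le2^{MD+1}$ ways (Cover, 1965). So there are at most $2^{(J+3)(MD+1)}$ simple sets.

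Let $R$ be the least even integer exceeding $(J+3)(MD+1)+t$. Let $h$ be a random polynomial of degree less than $R$ over $\mathrm{GF}(2^M)$, truncated to $t$ bits. Its values are uniform and $R$-wise independent.

For fixed $A$ and $\tau$, the count is $\sum_u\mathbf 1[(u,h(u)\oplus\tau)\in A]$. It has mean $2^{-t}|A|$, and at most $|A|$ of its terms are not identically zero. Its $R$th central moment is the same as under full independence. By symmetrization and comparison with Gaussian moments, this is at most $(R|A|)^{R/2}$. Markov's inequality bounds the failure probability by $2^{-R}$. A union bound over $A$ and $\tau$ finishes the proof. ∎

#### The data and the upper bound

A block is marked if the first $\ell$ bits of its tag are zero. Its share is the remaining $k$ bits.

From $2M$ uniform bits we can produce an unmarked block whose law is within total variation $2^{-M}$ of uniform on the unmarked blocks. Choose $u$ and the share directly. Obtain the nonzero first part of the tag by reducing an $(M+\ell)$-bit number modulo $2^\ell-1$ and adding one.

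One-way functions give a pseudorandom generator secure against polynomial-size circuits (Håstad et al., 1999). Iterating it stretches $k$ bits to $2JM$ bits, with circuit size $n\cdot\mathrm{poly}(k)$. Since $k=n^{\Omega(1)}$, circuits of size $\mathrm{poly}(n)$ have advantage $o(1)$ in distinguishing the output from uniform. Let $P_{n,a}$ be the output law of Algorithm 2 with these ingredients.

List the positions and contents of the marked blocks, with a continuation bit before each and a stop bit at the end. This is a prefix code for $\mathbf x$ of expected length at most $1+2m(1+\lceil\log J\rceil+M)=O(m^2)$.

To turn the code into a pair, let $p$ draw a sufficiently long uniform string and decode its initial codeword. Let $q$ output the codeword of $\mathbf x$ followed by fair bits. The loss equals the code length. Theorem 1 with $\varepsilon=1$ now gives the first property in the Claim.

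#### Stopping the run

Take any sequence of order-preserving $d$-local pairs of size $O(n^a)$. Mix each $p_i$ with a fair coin, giving the coin a dyadic weight between $1/(4I)$ and $1/(2I)$. This increases the loss by at most one and ensures $\lambda_i\le\log(8I)$.

For $A\ge0$ and $v\le A$, we have $v^2\le(2+A)(e^{-v}-1+v)$. Apply this to $v=\lambda_i\ln2$, using $\mathbb E[2^{-\lambda_i}\mid\mathbf x,y_{<i}]\le1$, to get

$$\mathbb E[\lambda_i^2\mid\mathbf x,y_{<i}]\le O(\log n)\,\kappa_i. \tag{1}$$

Let $\hat\kappa_i\in[\kappa_i,\kappa_i+1/I]$ be a rational approximation computed in polynomial time from $p_i$ and $q_i$. Put

$$B=(1-3\eta)JM/d,\qquad \theta=\lceil(1-\eta)M\rceil .$$

Let $\rho$ be the largest $i\in\{0,\dots,I\}$ with $\hat\kappa_1+\dots+\hat\kappa_i\le B$. Whether $i\le\rho$ is determined by $\mathbf x$ and $y_{<i}$. Our aim is to show that $\rho<I$ with probability $1-o(1)$ under $P_{n,a}$.

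A step *touches* block $j$ if it reads a symbol of that block. As in direct-sum arguments for information cost (Bar-Yossef et al., 2004), we charge each step to the blocks it touches. Let $\Lambda_j(i)$ be the sum of the $\lambda$'s over those of the first $i$ steps that touch $j$. Call block $j$ *closed* if $\rho<I$ and $\Lambda_j(\rho)\le\theta$.

Fix all blocks except $X_j$. For a string $y$ of length $i$, let $\pi(y)$ be its probability when steps touching $j$ use the generative distribution and all other steps use the inference distribution. Then $\pi$ does not depend on $X_j$, it sums to one over the strings of each length, and

$$\Pr(y_{\le i}=y\mid X_j)=\pi(y)\,2^{\Lambda_j(i)}. \tag{2}$$

The next lemma says that the tag of a closed block has essentially no effect on which blocks are closed. It is related in spirit to secret sharing against bounded collusion (Kumar et al., 2019), with the loss taking the place of communication.

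**Lemma 6.** *Fix all blocks except $X_j$, and let $X_j$ be uniform. Let $E$ be the event that block $j$ is closed and that certain other blocks each have a prescribed status, closed or not. For large $n$ and every tag $\tau$,*

$$\big|\Pr(E\mid\mathrm{tag}(X_j)=\tau)-\Pr(E)\big|\le2^{1-k}.$$

*Proof.* Fix $y$ of length $i<I$. Each of $\lambda_1,\dots,\lambda_i$ and $\hat\kappa_1,\dots,\hat\kappa_{i+1}$ is now a function of at most $d$ symbols of $X_j$. Let $A_y$ be the set of values of $X_j$ for which the prefix $y$ gives $\rho=i$ and $E$. The condition $\rho=i$ is the intersection of two cuts, and each prescribed status is one more cut. Hence, for $v>0$, the set

$$A_{y,v}=A_y\cap\{2^{\Lambda_j(i)}>v\}$$

is simple. It is empty for $v\ge2^\theta$, because block $j$ is closed on $E$.

By (2), the difference of the two probabilities equals

$$\sum_{y}\pi(y)\,2^{-M}\int_0^{2^\theta}\Big(2^t|A_{y,v}\cap\mathrm{tag}^{-1}(\tau)|-|A_{y,v}|\Big)\,dv,$$

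where the sum is over all strings of length less than $I$. By Lemma 5 and the arithmetic–geometric mean inequality, the integrand has absolute value at most

$$2^{t+1}\sqrt{R|A_{y,v}|}\le2^{-k}|A_{y,v}|+2^{k+2t}R .$$

The first term contributes $2^{-k}\Pr(E)$. The second contributes at most

$$I\,R\,2^{\theta-M+k+2t}\le\mathrm{poly}(n)\,2^{3k-\eta M}.$$

This is below $2^{-k}$ for large $n$, since $M\ge k^2$. ∎

#### Step 1: on uniform data, many blocks are closed

Let all blocks be independent and uniform. Let $K_j$ be the sum of $\kappa_i$ over the steps $i\le\rho$ that touch $j$. A step touches at most $d$ blocks, so

$$\sum_jK_j\le dB=(1-3\eta)JM.$$

On every run, therefore, at least $\eta J$ blocks have $K_j\le(1-2\eta)M$.

The quantity $\Lambda_j(\rho)-K_j$ is a sum of martingale differences. By (1),

$$\sum_j\mathbb E\big(\Lambda_j(\rho)-K_j\big)^2\le O(\log n)\,JM .$$

The expected number of blocks with $\Lambda_j(\rho)-K_j>\eta M$ is thus $O(J\log n/(\eta^2M))=o(J)$. So with probability $1-o(1)$, at least $\eta J/2$ blocks have $\Lambda_j(\rho)\le\theta$.

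A complete run determines $X_j$, so (2) gives $\Pr(\Lambda_j(I)\le\theta)\le2^{\theta-M}$. With probability $1-o(1)$, no block has $\Lambda_j(I)\le\theta$. Together, these two events force $\rho<I$. Hence at least $\eta J/2$ blocks are closed with probability $1-o(1)$.

#### Step 2: on uniform data, some marked block is closed

Put $Z_j=\mathbf 1[j\text{ closed}]\,(\mathbf 1[j\text{ marked}]-\beta)$. Then $\mathbb EZ_j^2\le\beta$.

For $j'\ne j$, condition on all blocks except $X_j$, which fixes whether $j'$ is marked. Apply Lemma 6 to the event that both blocks are closed, and average over the marked tags. This gives $|\mathbb EZ_jZ_{j'}|\le2^{1-k}$. Therefore

$$\mathbb E\Big(\sum_jZ_j\Big)^2\le\beta J+J^22^{1-k}\le2m+1 .$$

If at least $\eta J/2$ blocks are closed and none of them is marked, then $\sum_jZ_j\le-\eta m/2$. This has probability $O(1/(\eta^2m))=o(1)$. By Step 1, some marked block is closed with probability $1-o(1)$.

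#### Step 3: an independent seed

Define the *hybrid* distribution by running Algorithm 2 with an independent uniform seed $w'$ in place of $w$ in line 3. If the pseudorandom bits were replaced by uniform ones, the blocks would be within total variation $J2^{-M}$ of uniform.

Given those bits, a randomized polynomial-size circuit can construct $\mathbf x$, simulate the run, and decide whether some marked block is closed. All the comparisons it needs are between rationals of polynomial length. By pseudorandomness and Step 2, some marked block is closed with probability $1-o(1)$ under the hybrid distribution.

#### Step 4: the true seed

Conditioning the hybrid on $w'=w$, an event of probability $2^{-k}$, gives exactly $P_{n,a}$. Let $E_j$ be the event that $j$ is the first block that is both marked and closed. Then

$$\Pr\nolimits_{P_{n,a}}(E_j)=2^k\Pr\nolimits_{\rm hyb}(E_j,\ w'=w).$$

In the hybrid, condition on the set of marked positions, on $w'$, and on the marked blocks other than $j$. We may assume that $j$ is marked, since otherwise $E_j$ is impossible. All other blocks are now fixed, and $X_j$ is uniform among marked blocks.

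The event $E_j$ says that $j$ is closed and the earlier marked blocks are not, which is an event of the type in Lemma 6. The event $w'=w$ specifies one share for $X_j$, and has conditional probability $2^{-k}$. So we are comparing the probability of $E_j$ given one marked tag with its average over all marked tags. By Lemma 6 these differ by at most $2^{2-k}$. Averaging over the conditioning and summing over $j$ gives

$$\Pr\nolimits_{P_{n,a}}(\rho<I)\ \ge\ \sum_j\Pr\nolimits_{\rm hyb}(E_j)-J2^{2-k}=1-o(1).$$

When $\rho<I$ we have $\sum_i\kappa_i>B-1$, and this sum is always nonnegative. Allowing for the one bit spent on mixing,

$$L(P_{n,a})\ge(1-o(1))(B-1)-1\ge(1-4/a)\,N/d$$

for large $n$. The sequence of pairs was arbitrary, so the threshold on $n$ can be taken uniform over pairs. With A.2, this proves the Claim and the theorem. ∎

### A.4 Proof of Theorem 3

For the upper bound, use $w$ as the latent. It is computable from $\mathbf x$ with one call to $F'$.

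For the lower bound, we may assume $r=0$ and size at most $T=2^{k/4}$. Put $Y=F(w)$ and $\theta=N-bd-2k$. We may assume $\theta>0$. Let $\Lambda(i)=\lambda_1+\dots+\lambda_i$.

Consider the experiment that draws $w$, computes $\mathbf x$ and performs the run. It reads at most $T+2$ entries of the two functions. Let $\sigma$ be the number of steps completed before a circuit of the pair first queries $F$ at $w$ or $F'$ at $Y$. Set $\sigma=I$ if this never happens. The experiment *succeeds* if $\Lambda(\sigma)\le\theta$.

**One experiment.** Fix the pair, and suppose that $Q$ entries of the functions have been fixed in advance. Except with probability $2Q2^{-k}$, neither $F(w)$ nor $F'(Y)$ is among them. Up to this error, we can couple the experiment, until the first query to either entry, with one in which $\mathbf x$ is uniform and independent of $w$ and of the functions. There $Y$ denotes the first $N-k$ bits of $\mathbf x$. In that experiment, success requires one of three events.

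1. Some circuit queries $F$ at $w$. This has probability at most $T2^{-k}$.
2. Step $\sigma+1$ queries $F'$ at $Y$, and $\Lambda(\sigma)\le\theta$. By a change of measure, this has probability at most $2^\theta$ times the probability of a query at $Y$ when the outcomes are drawn from the $p_i$. Those outcomes are independent of $\mathbf x$, and each query then depends on at most $bd$ bits of $\mathbf x$. The resulting bound is $2^\theta\,T\,2^{bd-(N-k)}=T2^{-k}$.
3. $\Lambda(I)\le\theta$. A complete run determines $\mathbf x$, so this has probability at most $2^{\theta-N}\le2^{-k}$.

The success probability is therefore at most $(2Q+2T+1)2^{-k}$.

**All pairs.** The pair may depend on the functions. We handle this by a standard repetition argument (compare Unruh, 2007; Impagliazzo & Kabanets, 2010).

For a fixed pair, let $\gamma$ be the success probability given $F$ and $F'$. Repeat the experiment $D=\lceil T^2\rceil+n$ times with the same functions. Earlier repetitions fix at most $D(T+2)$ entries, so each repetition succeeds with conditional probability at most some $\delta=O(2^{-k/4})$. Thus $\mathbb E\gamma^D\le\delta^D$, and $\Pr(\gamma>2\delta)\le2^{-D}$.

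For large $n$ there are at most $2^{T^2}$ pairs of size at most $T$. So with probability $1-o(1)$, we have $\gamma\le2\delta$ for all $d$ and all $d$-local pairs of that size.

Fix such functions and a pair of finite loss. Given $w$, the time $\sigma$ is a stopping time. Since $\kappa_i\ge0$, we have $L(P)\ge\mathbb E\Lambda(\sigma)$. Also $\mathbb E2^{-\Lambda(\sigma)}\le1$, so the negative part of $\Lambda(\sigma)$ has expectation at most one. Hence, for large $n$,

$$L(P)\ge(1-2\delta)\theta-1\ge\theta-2. \qquad ∎$$

### A.5 Proof of Proposition 4

Latents that are not ancestors of $\mathbf x$ do not affect $p(\mathbf x)$. Consider the moral graph of $\mathbf x$ and its ancestors, and eliminate its latents in the reverse of the sampling order of $q$.

When a latent $v$ is eliminated, each remaining latent neighbour $u$ is joined to it in the moral graph by a path whose interior consists of latents sampled after $v$. Suppose $u\notin\mathrm{Pa}_{\mathcal H}(v)$. Then $\mathcal H$ asserts that $u$ and $v$ are independent given $\mathrm{Pa}_{\mathcal H}(v)$ and $\mathbf x$. By faithfulness, this set d-separates them in $\mathcal G$.

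D-separation is equivalent to separation in the moral graph of the variables concerned and their ancestors (Lauritzen et al., 1990). That graph contains our path, which avoids the conditioning set. This is a contradiction. So $v$ has at most $c$ latent neighbours when it is eliminated.

Order the observed bits topologically. To find the probability of a prefix, drop the factors of the later bits and eliminate the latents as above. Each table involves at most $c+1$ bits, and exact arithmetic needs $\mathrm{poly}(s)$ digits. Ratios of prefix probabilities give the autoregressive conditionals, which we set arbitrarily after prefixes of probability zero.

Round each conditional so that both outcomes have relative error at most $1/(2N)$. The resulting model has size $2^c\,\mathrm{poly}(s)$ and assigns $\mathbf x$ probability at least $p(\mathbf x)/2$. Its loss is at most $1-\log p(\mathbf x)\le L(\mathbf x)+1$. ∎
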